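# The Cost of Homing Typical Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long it takes to find out where one is in a typical finite automaton, that is, one whose strongly connected state graph is chosen by an adversary and whose states are labeled at random. Freund, Kearns, Ron, Rubinfeld, Schapire, and Sellie proved that such automata have *local* homing sequences of logarithmic length, and left undecided whether ordinary homing sequences can be as short. We show that they cannot, and we find the true rate of growth. For $n$ states and binary alphabets, a preset homing sequence needs length $n^{2/3}$ on the worst graph, while an adaptive experiment needs $n^{1/2}$ steps. Both bounds are tight up to polylogarithmic factors and are attained by polynomial-time algorithms. We obtain the exact exponents for all fixed input and output alphabets. The formula for the preset exponent changes when the input alphabet becomes the larger of the two. Finally, we treat semi-random labels and show that Eulerian graphs have homing sequences of polylogarithmic length.

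## 1. INTRODUCTION

Suppose that a robot has a complete map of a finite-state environment but does not know its position. It may move and observe the labels of the states it enters. We ask how many moves it needs before it can name its current state, and whether it helps to choose the moves in response to the observations. Our setting is that of Freund *et al.* [6]:

- The graph of the environment is arbitrary, apart from being strongly connected.
- The labels of the states are independent and uniformly random.

Local questions have logarithmic answers in this setting. With high probability, any two inequivalent states are separated by a word of length $O(\log n)$ [15]. Every state also has a word of length $O(\log n)$ that orients the robot if it happens to start there [6]. Freund *et al.* mention the possibility that one short word might serve all states, and express doubt about it. The actual rate of growth and the effect of adaptivity do not seem to have been studied.

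Let there be $k\ge2$ input symbols and $m\ge2$ labels, and put $\alpha=\log m/\log k$. We prove that on the worst graph, up to polylogarithmic factors, adaptive homing takes $n^{1/(1+\alpha)}$ steps and preset homing takes $n^{\theta}$ steps, where

$$
\theta=\begin{cases}\dfrac{2}{2+\alpha}&\text{if } m\ge k,\\[2ex] \dfrac{1+\alpha}{1+\alpha+\alpha^2}&\text{if } m\le k.\end{cases}\tag{1}
$$

For $k=m=2$ the two exponents are $1/2$ and $2/3$. For every choice of alphabets, homing takes polynomially fewer steps than there are states, and adaptivity saves a further polynomial factor.

The binary lower bound has a short explanation. Take $L$ combination locks with different keys of length $\log_2L$, and make about $\sqrt L$ copies of each. By the birthday paradox, many keys have two identically labeled copies, and a homing sequence must contain every such key. The graph has about $L^{3/2}$ states.

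The main work is to show that no graph is worse. Trying all $L$ words of length $\log_2L$ leaves at most $n^2/L$ pairs of states unresolved on average, which yields only a linear bound. We gain a second factor of $L$ through a trade-off. If the graph looks alike near two states, then words that explore well from one also help the other. If it looks different, then additional labels must coincide for the two states to be confused.

After the history and the definitions, Section 4 treats adaptive homing and Section 5 treats preset homing. Each gives the combinatorics first, then the algorithm, and then the matching lower bound. Section 6 contains extensions.

## 2. HISTORY OF THE PROBLEM

Homing experiments originate with Moore [11]. When the labels are worst-case and the alphabets are unrestricted, the optimal length is quadratic for preset and adaptive experiments alike. The sharp bounds are due to Karatsuba [10] and Hibbard [7]. Sandberg [13] surveys the subject, and Fernau and Rystsov [5] have recently considered products of machines. Rivest and Schapire [12] brought homing sequences into learning theory as a substitute for a reset.

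The model with a worst-case graph and random labels is due to Trakhtenbrot and Barzdin' [15]. The work closest to ours is Section 5.1 of Freund *et al.* [6]. Concatenating their local homing sequences, one for each possible initial state, gives a homing sequence of length $O(n\log n)$. We know of no better earlier upper bound, and of no superlogarithmic lower bound. Results on random *transitions*, such as those of Chapuy and Perarnau [2] on synchronization and Cheng [3] on learning, do not apply to an adversarial graph.

Several of our tools are borrowed. Lemma 2 is the exploration argument of [6]. Lemma 3 uses the reasoning behind the equivalence test of Hopcroft and Karp [8], and Lemma 4 is a form of the deletion method (see Janson and Ruciński [9]). Combination locks go back to Moore. Following the access words of one machine by all short suffixes, so as to find the extra states of another, is the idea of the testing method of Vasilevskii [16] and Chow [4]. We use it in Lemma 9.

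## 3. PRELIMINARIES

An automaton $M$ has a set $Q$ of $n$ states, an input alphabet $\Sigma=\{0,\dots,k-1\}$, a transition function, and one of $m$ labels at each state. Its graph is always assumed to be strongly connected. We write $qu$ for the state reached from $q$ on the word $u$, and $q\langle u\rangle$ for the $|u|+1$ labels seen on the way. The empty word is $\lambda$. A *factor* of a word is a block of consecutive symbols.

DEFINITION 1. A word $u$ *separates* $p$ and $q$ if $p\langle u\rangle\ne q\langle u\rangle$, and *merges* them if $pu=qu$. It *resolves* them if it does either. A set of words separates, merges, or resolves a pair if one of its members does. States that no word separates are *equivalent*.

If $u$ resolves $p$ and $q$, so does every extension of $u$. If $v$ resolves $pu$ and $qu$, then $uv$ resolves $p$ and $q$.

DEFINITION 2. A (preset) *homing sequence* is a word that resolves every pair of states. An *adaptive homing strategy* chooses each input from the labels seen so far and, whatever the initial state, stops and correctly names the current state. Let $H(M)$ be the least length of a homing sequence, and let $A(M)$ be the least worst-case number of inputs used by an adaptive strategy.

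Sequences and strategies may depend on all of $M$, including its labels.

Fix $k$, $m$, and a constant $c>0$. Throughout, $n$ is sufficiently large in terms of these constants, implicit constants may depend on them, and $\tilde O$ hides a power of $\log n$. The following is the notion used in [6, 15], with confidence parameter $n^{-c}$.

DEFINITION 3. *Uniformly almost all* automata have a property if, for every strongly connected graph on $n$ states, a uniformly random labeling gives the property with probability at least $1-n^{-c}$.

Fix an integer $r=\Theta(\log n)$ such that

$$m^{-r/2}\le n^{-c-3}\qquad\text{and}\qquad r\ge\log_kn+k+3.$$

For each state $q$, fix a word $x_q$ of length at most $r^2$, depending only on the graph, whose walk from $q$ visits at least $r$ states. Such a word exists because any set of fewer than $r$ states can be left in fewer than $r$ steps.

For a nonempty set $W$ of words, let $\overline W$ be the set of their prefixes, and let $V_q(W)=\{qu:u\in\overline W\}$. We say that $q$ is *confined by $W$* if $|V_q(W)|<r$.

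## 4. ADAPTIVE HOMING

This section proves the following theorem.

THEOREM 1. (a) *Uniformly almost all automata satisfy $A(M)=\tilde O(n^{1/(1+\alpha)})$, by a strategy that runs in polynomial time.*

(b) *For every large $n$ there is a strongly connected graph on $n$ states whose random labeling satisfies $A(M)=\Omega((n/\log n)^{1/(1+\alpha)})$ with probability $1-\exp(-n^{\Omega(1)})$.*

### 4.1. Combinatorics

Let $\Gamma(p,q,W)$ be the undirected graph on $Q$ whose edges are the pairs $\{pu,qu\}$ with $u\in\overline W$ and $pu\ne qu$. Its *rank* is the largest number of edges in a forest that it contains. Call a graph on $Q$ *matched* if the two ends of each edge have the same label. Then $W$ fails to separate $p$ and $q$ exactly when $\Gamma(p,q,W)$ is matched. For every fixed forest $F$ with $|F|$ edges,

$$\Pr[F\text{ is matched}]\le m^{-|F|}.\tag{2}$$

Equality holds here, but the upper bounds need only the inequality.

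LEMMA 2. *Let $W_q$, for $q\in Q$, be sets of words depending only on the graph. With probability at least $1-n^{-c-1}$, whenever $q$ is not confined by $W_q$, the set $W_q$ resolves every pair containing $q$.*

*Proof.* Suppose that $q$ is not confined and that $W_q$ does not merge $p$ and $q$. Then no state of $V_q(W_q)$ is isolated in $\Gamma(p,q,W_q)$, so the rank is at least $r/2$. Apply (2) and sum over the pairs. ∎ (Lemma 2)

Taking $W_q=\{x_q\}$, we may assume in the upper bounds that

$$x_q\text{ resolves every pair containing }q,\quad\text{for all }q\in Q.\tag{3}$$

The next two lemmas are proved in Appendix A.

LEMMA 3. *Suppose that $0\le d<n/2$ and that $\Gamma(p,q,\Sigma^d)$ has rank at most $d$. Then $\Sigma^d$ merges $p$ and $q$. Moreover, under any labeling for which $\Sigma^d$ does not separate $p$ and $q$, they are equivalent.*

LEMMA 4. *Fix a list of at most $n^3$ forests $F_i$ on $Q$, each with a nonempty set $S_i$ of at most $2r$ states, called its support. Suppose that any forests of the list with pairwise disjoint supports are edge-disjoint and have a forest as their union. Let $\mu=\sum_i m^{-|F_i|}$. With probability at least $1-n^{-c-2}$, there is a set $X$ of $O(\log^3n)$ states such that at most $4\mu$ indices $i$ have both $F_i$ matched and $S_i\cap X=\emptyset$.*

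For the rest of Sections 4.1 and 4.2, let $\ell=\lceil(\log_kn)/(1+\alpha)\rceil$, so that $nm^{-\ell}\le k^\ell$. Call a set of states *ambiguous* if $\Sigma^\ell$ resolves no two distinct members of it.

LEMMA 5. *With probability at least $1-2n^{-c-1}$, every ambiguous set has size at most $\Lambda=O(k^\ell\log^3n)$.*

*Proof.* Write $V_q=V_q(\Sigma^\ell)$. Strong connectivity gives $|V_q|>\ell$. By Lemma 2, we may assume that every member of an ambiguous set of size at least two is confined by $\Sigma^\ell$.

Fix a confined state $p$. For each confined $q$ with $V_q\cap V_p=\emptyset$, form $F_q$ by choosing one edge of $\Gamma(p,q,\Sigma^\ell)$ at each state of $V_q$. Give it the support $V_q$. Each chosen edge has its other end in $V_p$. In a union of such graphs with disjoint supports, every state of the supports is therefore a leaf attached to $V_p$, and the union is a forest. Lemma 4 applies with $\mu\le nm^{-\ell}\le k^\ell$ and gives a set $X_p$. Assume that it does so for every confined $p$.

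Let $C$ be ambiguous with $|C|\ge2$, and let $p\in C$. For all but $4k^\ell$ members $q$ of $C$, the set $V_q$ meets $X_p\cup V_p$. Given a state $a$ and a word $u$ of length at most $\ell$, at most one $q\in C$ has $qu=a$, since no two members are merged. There are fewer than $2k^\ell$ such words. Hence

$$|C|\le4k^\ell+2k^\ell(|X_p|+r).$$

∎ (Lemma 5)

### 4.2. Algorithm

The strategy maintains the set $C$ of current states consistent with its observations. While $|C|>1$, it does the following.

1. If some $u\in\Sigma^\ell$ leaves at most $(1-\frac{1}{2k^\ell})|C|$ candidates whatever its output, execute $u$.
2. Otherwise, execute $x_q$ for some $q\in C$.

*Proof of Theorem* 1(a). Assume (3) and the conclusion of Lemma 5. The size of $C$ never increases, so step 1 is executed $O(k^\ell\log n)$ times.

Suppose that step 1 is unavailable. For every $u\in\Sigma^\ell$, there is then a set $C_u\subseteq C$ of more than $(1-\frac1{2k^\ell})|C|$ states that give the same output on $u$ and end in distinct states. The intersection of the $k^\ell$ sets $C_u$ is ambiguous and has more than $|C|/2$ members. Thus $|C|<2\Lambda$.

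If the output in step 2 is $q\langle x_q\rangle$, then (3) shows that the current state is $qx_q$. Otherwise $q$ is eliminated. So step 2 is executed at most $2\Lambda$ times. The total number of inputs is $O(\ell k^\ell\log n+r^2\Lambda)=\tilde O(k^\ell)$, and each choice takes polynomial time. ∎ (Theorem 1(a))

### 4.3. Lower Bound

All our lower bounds use a lock whose second stage can imitate its first.

Let $u=u_1\cdots u_s$ with $s\ge1$. The *base* $B(u)$ has states $b_0,\dots,b_{s-1}$. For $i<s-1$, the symbol $u_{i+1}$ leads from $b_i$ to $b_{i+1}$. Every other transition leads to $b_0$. Let $\beta(w)$ be the state of $B(u)$ reached from $b_0$ on $w$.

Let $v=v_1\cdots v_e$ with $e\ge0$. The *lock* $L(u,v)$ consists of the base and further states $b'_0,\dots,b'_{e-1}$. Its *entrance* is $b_0$, its *key* is $uv$, and its *exit* $b'_e$ is a state outside the lock. The transitions are those of the base, with these changes:

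- The $u_s$-transition of $b_{s-1}$ is redirected to $b'_0$.
- For $j<e$, the symbol $v_{j+1}$ leads from $b'_j$ to $b'_{j+1}$, and any other symbol $\sigma$ leads to $\beta(v_1\cdots v_j\sigma)$.

Put $\varphi(b_i)=b_i$, and $\varphi(b'_j)=\beta(v_1\cdots v_j)$ for $j<e$. A labeled lock is *disguised* if each of its states has the same label as its image under $\varphi$. This has probability $m^{-e}$. The *type* of a labeled lock consists of $u$ and the labels of its base.

LEMMA 6. *If the key of a lock is not a factor of $h$, then the walk on $h$ from the entrance stays in the lock. If the lock is also disguised, the output depends only on $h$ and the type.*

*Proof.* The map $\varphi$ takes each transition within the lock to a transition of $B(u)$ on the same symbol. Until it exits, the walk thus projects to the walk in $B(u)$, and in a disguised lock the two walks have the same output. The projected walk is at $b_{s-1}$ only just after reading $u_1\cdots u_{s-1}$. The exit can be reached only by reading $u_sv$ from $b_{s-1}$. ∎ (Lemma 6)

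Any $N$ locks of size $s+e$ can be assembled into a graph on $n\ge3(s+e)N$ states. Arrange the remaining states in a cycle under the symbol $0$. Choose the $N$ exits on the cycle, more than $s+e$ steps apart. A nonzero symbol leads from an exit to the entrance of its lock, and fixes every other state of the cycle. The resulting graph is strongly connected.

*Proof of Theorem* 1(b). Take $s=1$ and $u=0$. Use $m^e$ copies of $L(0,v)$ for each $v\in\Sigma^e$, where $e$ is the largest integer with $3(e+1)(km)^e\le n$. Then $k^e=\Theta((n/\log n)^{1/(1+\alpha)})$.

Independently, each key has a disguised copy with probability $1-(1-m^{-e})^{m^e}>0.6$. By Hoeffding's inequality, at least half the keys have one, except with probability $\exp(-\Omega(k^e))$. There are only $m$ types. Hence for some label $z$ there are at least $k^e/(2m)$ locks with different keys in which every state is labeled $z$.

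Suppose that a strategy uses at most $T\le k^e/(2m)-2$ inputs. Show it the label $z$ until it stops or has issued $T$ inputs, and let $h$ be the word issued. At least two of these locks have keys that are not factors of $h$. By Lemma 6, starting at either entrance produces exactly this interaction. The strategy must therefore stop and give the same answer in both cases, although the current states lie in different locks. ∎ (Theorem 1(b))

*Remark.* Our lower bounds persist if the current state need only be named up to equivalence. Given states in two different locks, take a shortest word that brings one of them to its exit, and follow it by $0^r$. The other reaches its exit within $s+e$ of these zeros or not at all, so the spacing of the exits prevents a merge. By the proof of Lemma 2, all such pairs are inequivalent with probability at least $1-n^{-c-1}$.

## 5. HOMING WITHOUT ADAPTIVITY

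Our main result concerns preset sequences. Recall the exponent $\theta$ from (1).

THEOREM 7. (a) *Uniformly almost all automata satisfy $H(M)=\tilde O(n^\theta)$, and a homing sequence of this length can be found in polynomial time.*

(b) *For every large $n$ there is a strongly connected graph on $n$ states whose random labeling satisfies $H(M)=\Omega((n/\log n)^\theta)$ with probability $1-\exp(-n^{\Omega(1)})$.*

We first find a small set of short words that together resolve all pairs. The algorithm then builds a single sequence from such words.

### 5.1. Combinatorics

A *probe* is a word $yx_a$ with $|y|\le2r$ and $a\in Q$. Relative to a set $W$, a word *extends* a state $q$ if $q$ is confined by $W$ and the walk on that word from $q$ leaves $V_q(W)$. We call $W$ *$d$-saturated* if no probe extends more than $nk^{-d}$ states. None of these notions involves the labels.

LEMMA 8. *Every nonempty set of words can be made $d$-saturated by adding at most $rk^d$ probes.*

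*Proof.* While some probe extends more than $nk^{-d}$ states, add it. Each addition increases $\sum_q\min(|V_q(W)|,r)$ by more than $nk^{-d}$, and this sum never exceeds $nr$. ∎ (Lemma 8)

The next lemma is the trade-off described in the introduction. Call an ordered pair $(p,q)$ *critical* for $W$ if both states are confined by $W$ and $W$ does not merge them.

LEMMA 9. *Let $\ell<r$, and let $W\supseteq\Sigma^\ell$ be $\ell$-saturated. Each critical pair can be assigned an integer $g(p,q)$ with $0\le g(p,q)<r$, independently of the labels, so that:*

(a) *the rank of $\Gamma(p,q,W)$ is at least $\ell+g(p,q)$;*

(b) *for each $p$ and $j$, at most $r^2nk^{j-\ell}$ states $q$ have $g(p,q)=j$.*

*Proof.* Write $V_q=V_q(W)$. For each $p$, use breadth-first search to choose a set $T_p$ of $\ell+1$ words, each of length at most $\ell$, that take $p$ to distinct states. For a critical pair $(p,q)$, put

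$$S=\{qt:t\in T_p\},\qquad Y=V_q\setminus V_p.$$

Let $g=g(p,q)$ be the length of a shortest path in the automaton from $S$ to a state outside $Y$. Such a path exists because $p\notin Y$, and $g\le|Y|<r$.

(a) If $g=0$, apply Lemma 3, noting that $\Sigma^\ell$ does not merge the pair. If $g\ge1$, then $S\subseteq Y$, so $S$ is disjoint from $V_p$. The edges $\{pt,qt\}$ for $t\in T_p$ then form stars with centers in $S$ and with $\ell+1$ distinct leaves in $V_p$. The $g-1$ interior states of the shortest path lie in $Y\setminus S$, so they are not on these stars. Each lies in $V_q$, and is therefore joined in $\Gamma(p,q,W)$ to a state of $V_p$. Attaching them as new leaves gives a forest with $\ell+g$ edges.

(b) Suppose that $g(p,q)=j$. Then $qty\notin Y$ for some $t\in T_p$ and $y\in\Sigma^j$. If $qty\notin V_q$, the probe $tyx_p$ extends $q$. Otherwise $a=qty$ belongs to $V_p$. In that case the probe $tyx_a$ visits at least $r$ states from $q$, and so it extends $q$.

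In both cases $q$ is extended by a member of

$$\{tyx_a:t\in T_p,\ y\in\Sigma^j,\ a\in V_p\}.$$

This set does not depend on $q$. It contains at most $r^2k^j$ probes, each of which extends at most $nk^{-\ell}$ states. ∎ (Lemma 9)

Increasing $g$ by one multiplies the bound on the number of pairs by $k$, and divides the bound on their probability of confusion by $m$. This suffices when $m\ge k$. When $m<k$, pairs with large $g$ dominate, and we need a second level of saturation. We now choose the parameters and the set $W$ in each case, using only the graph.

*If $m\ge k$,* let $\ell=\lceil\theta\log_kn\rceil$. Obtain an $\ell$-saturated set $W$ from $\Sigma^\ell$ by Lemma 8.

*If $m<k$,* let $D=1+\alpha+\alpha^2$ and

$$s=\lceil(\log_kn)/D\rceil,\qquad e=\lceil\alpha(\log_kn)/D\rceil,\qquad \ell=s+e.$$

Obtain an $s$-saturated set $W_0$ from $\{\lambda\}$. Then obtain an $\ell$-saturated set $W$ from $\Sigma^\ell\cup\overline{W_0}\,\Sigma^{e+1}$.

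In both cases $\ell<r$ and $k^\ell=O(n^\theta)$. The words of $W$ have length $O(r^2)$, and $|\overline W|=\tilde O(n^\theta)$. From now on, "confined," "critical," and $V_q$ refer to $W$.

Suppose that $m<k$, and write $U_q=V_q(W_0)\subseteq V_q$. For confined $p$, every state of $U_p$ is reachable from $p$ within $U_p$. Choose a spanning tree of $U_p$ directed away from $p$, and let $P_p$ be the set of words along its paths from the root. This is a prefix-closed set of fewer than $r$ words, each of length less than $r$.

A confined state $q$ is *linked to $p$* if $qt\sigma\notin U_q$ for some $t\in P_p$ and $\sigma\in\Sigma\cup\{\lambda\}$. The probe $t\sigma x_p$ then extends $q$ relative to $W_0$. Consequently

$$\#\{q:q\text{ is linked to }p\}\le(k+1)r\,nk^{-s}\le r^2nk^{e-\ell}.\tag{4}$$

Being linked depends only on the graph. The next notion depends on the labels. A confined state $q$ is *deceptive* if $U_q$ contains two inequivalent states that $\Sigma^e$ does not separate.

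LEMMA 10. *Let $m<k$, and suppose that $M$ has at least $r$ equivalence classes of states. If $p$ and $q$ are confined and $W$ does not separate them, then $q$ is deceptive or is linked to $p$.*

*Proof.* Suppose that it is neither. Write $a\equiv b$ for equivalence, and $a\approx_d b$ if $\Sigma^d$ does not separate $a$ and $b$. Since $W\supseteq\overline{W_0}\,\Sigma^{e+1}$,

$$pu\approx_{e+1}qu\quad\text{for all }u\in\overline{W_0}.\tag{5}$$

We claim that if $t\in P_p$, $u\in\overline{W_0}$, and $pt=pu$, then $qt\equiv qu$. We use induction on $|t|$, and first show that $qt\approx_e pt$. For $t=\lambda$ this follows from (5). For $t=t'\sigma$, choose $u'\in\overline{W_0}$ with $pu'=pt'$. By induction and (5),

$$qt'\equiv qu'\approx_{e+1}pu'=pt',$$

and applying $\sigma$ gives $qt\approx_e pt$. In either case, $qt\approx_e pt=pu\approx_e qu$. Both $qt$ and $qu$ lie in $U_q$, the former because $q$ is not linked to $p$. As $q$ is not deceptive, they are equivalent. This proves the claim.

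Every $a\in U_q$ has the form $qu$ with $u\in\overline{W_0}$, and $pu=pt$ for some $t\in P_p$. The claim gives $a\sigma\equiv qt\sigma\in U_q$ for every $\sigma\in\Sigma$. Thus the set of equivalence classes that meet $U_q$ is closed under transitions. By strong connectivity it includes all classes, which contradicts $|U_q|<r$. ∎ (Lemma 10)

The hypothesis on $M$ fails with exponentially small probability. Indeed, the labeling of a strongly connected graph is determined by the quotient automaton together with the class of one fixed state. At most $2^{O(r\log r)}$ labelings therefore have fewer than $r$ classes, and each has probability $m^{-n}$.

LEMMA 11. *For uniformly almost all automata, all pairs of states are resolved by a set $R$ of $\tilde O(n^\theta)$ words, each of which lies in $W$ or has the form $ux_a$ with $u\in\overline W$ and $a\in Q$.*

*Proof.* We list forests for Lemma 4, giving each a state called its *owner*. The list depends only on the graph. Each forest has its edges within its support, so the hypothesis on disjoint supports holds.

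*Case $m\ge k$.* For every critical pair $(p,q)$, list a forest of $\ell+g(p,q)$ edges in $\Gamma(p,q,W)$, with support $V_p\cup V_q$ and owner $q$. By Lemma 9,

$$\mu\le n\sum_{j<r}r^2nk^{j-\ell}m^{-\ell-j}\le r^3n^2(km)^{-\ell}\le r^3n^{2-(1+\alpha)\theta}=r^3n^\theta.$$

*Case $m<k$.* List the same forests, but only for those critical pairs in which $q$ is linked to $p$. By Lemma 9 and (4), they contribute to $\mu$ at most

$$
\begin{aligned}
n\sum_{j<r}r^2nk^{\min(j,e)-\ell}m^{-\ell-j}
&\le r^3n^2(km)^{-\ell}(k/m)^e\\
&=r^3n^2k^{-s}m^{-s-2e}\\
&\le r^3n^{2-(1+\alpha+2\alpha^2)/D}=r^3n^\theta.
\end{aligned}
$$

In addition, consider every confined $q$ and every $a,b\in U_q$ for which $\Gamma(a,b,\Sigma^e)$ has rank greater than $e$. List a forest of $e+1$ edges in that graph, with support $V_q$ and owner $q$. Its edges lie within $V_q$ because $\overline{W_0}\,\Sigma^e\subseteq\overline W$. These forests contribute at most

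$$r^2nm^{-e}\le r^2n^{1-\alpha^2/D}=r^2n^\theta.$$

By Lemma 3, every deceptive state owns a matched forest of this second kind.

In both cases there are at most $n^3$ forests and $\mu=\tilde O(n^\theta)$. With probability at least $1-n^{-c}$, all of the following hold: property (3), the conclusion of Lemma 2 for $W$, the conclusion of Lemma 4, and the existence of at least $r$ equivalence classes. With $X$ as in Lemma 4, let $R$ consist of

- the words of $W$;
- the words $ux_a$ with $u\in\overline W$ and $a\in X$;
- the words $x_q$, where $q$ owns a matched forest whose support misses $X$.

Then $|R|\le|W|+|\overline W||X|+4\mu=\tilde O(n^\theta)$.

Suppose that $W$ does not resolve $p$ and $q$. By Lemma 2 the pair is critical. The state $q$ then owns a matched forest with support contained in $V_p\cup V_q$. This is immediate if $m\ge k$, and follows from Lemma 10 if $m<k$.

If this support misses $X$, then $x_q\in R$ resolves the pair by (3). Otherwise some $a\in X$ equals $pu$ or $qu$ for a word $u\in\overline W$. By (3), $x_a$ resolves $pu$ and $qu$, so $ux_a\in R$ resolves $p$ and $q$. ∎ (Lemma 11)

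### 5.2. Algorithm

Let the *pool* consist of all words $uvx_a$, where $u$ is a prefix of a probe, $|v|\le r$, and $a\in Q$. Since $r=O(\log n)$, the pool has polynomial size. Its words have length $O(r^2)$. The algorithm does not need to construct $W$ or $R$.

1. Set $h=\lambda$.
2. While $h$ leaves some pair unresolved, append a word of the pool that minimizes the number of pairs still unresolved.

*Proof of Theorem* 7(a). Let $R$ be given by Lemma 11. For each pair $(p,q)$ unresolved by $h$, some word of $R$ resolves $ph$ and $qh$. A single word of $R$ therefore does so for at least a fraction $1/|R|$ of these pairs. Every word of $R$ is a prefix of a word in the pool, so step 2 does at least as well. The algorithm stops after $O(|R|\log n)$ rounds, with $|h|=\tilde O(n^\theta)$. ∎ (Theorem 7(a))

### 5.3. Lower Bound

*Proof of Theorem* 7(b). We assemble locks as in Section 4.3. By Lemma 6, if two distinct locks are disguised and have the same type, every homing sequence contains the key of at least one of them. Also, a word $h$ has at most $|h|$ factors of any given positive length.

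*Case $m\ge k$.* Take $e=0$, so that every lock is disguised. Use $t=\lceil2m^{s/2}\rceil$ copies of $L(u,\lambda)$ for each $u\in\Sigma^s$, with $s$ as large as possible subject to $3sk^st\le n$. Then $n=\Theta(sk^{(1+\alpha/2)s})$, so $k^s=\Theta((n/\log n)^\theta)$.

The copies for a given key all have different types with probability at most

$$\exp\!\big(-t(t-1)/(2m^s)\big)\le\exp(-1)<0.4.$$

These events are independent for different keys. Except with probability $\exp(-\Omega(k^s))$, at least half the keys have two copies of the same type. A homing sequence contains all these keys, so $H(M)\ge k^s/2$.

*Case $m<k$.* Take $e=\lceil\alpha s\rceil+2$, so that $k^e\ge4m^s$. Use $m^e$ copies of $L(u,v)$ for each $u\in\Sigma^s$ and $v\in\Sigma^e$, with $s$ as large as possible subject to $3(s+e)k^{s+e}m^e\le n$. Then

$$n=\Theta\big(sk^{(1+\alpha+\alpha^2)s}\big),\qquad k^{s+e}=\Theta\big((n/\log n)^\theta\big).$$

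As in Section 4.3, at least half of the $k^{s+e}$ keys have a disguised copy, except with probability $\exp(-\Omega(k^{s+e}))$. Select one such copy for each of these keys. The number of types is at most $k^sm^s\le k^{s+e}/4$. Among the selected locks of one type, a homing sequence omits at most one key. Hence $H(M)\ge k^{s+e}/4$. ∎ (Theorem 7(b))

## 6. EXTENSIONS

### 6.1. Semi-Random Labels

Following [6], suppose that binary labels come from a semi-random source in the sense of Santha and Vazirani [14]. The states are labeled one at a time, and an adversary who sees the earlier labels chooses each bias in $[\Delta,1-\Delta]$. Here $0<\Delta\le1/2$ is a constant. Let $m$ now denote the real number $1/(1-\Delta)$, and define $\alpha$ and $\theta$ as before.

THEOREM 12. *The upper bounds of Theorems* 1 *and* 7 *hold for every such source. The lower bound of Theorem* 1 *holds for some such source.*

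*Proof.* The upper bounds use two facts about the labels: inequality (2), and that each labeling has probability at most $m^{-n}$. The second is immediate. For the first, a forest $F$ is matched only if every state receives the label of the first labeled state in its component. This prescribes the outcomes of $|F|$ steps, each of conditional probability at most $1/m$.

For the lower bound, label the states independently, giving a fixed label $z$ probability $1/m$. In the proof of Theorem 1(b), use $\lceil m^{e+1}\rceil$ copies of each lock, with $e$ as large as $n$ permits. Each key has a copy labeled entirely by $z$ with probability greater than $0.6$, and the proof continues as before. ∎ (Theorem 12)

We do not claim that the preset bound is tight for semi-random labels.

### 6.2. Eulerian Graphs

Our locks are easy to fall back into and hard to leave. This cannot happen if every state has exactly $k$ incoming edges, as in a permutation automaton. For such graphs, something close to the possibility raised in [6] is true.

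THEOREM 13. *If every state of a strongly connected graph has in-degree $k$, then its random labeling satisfies $H(M)=O(\log^4n)$ with probability at least $1-n^{-c}$.*

*Proof.* We use a standard estimate for random walks; sharper ones are given by Boczkowski, Peres, and Sousi [1]. Let $S$ be a nonempty set of fewer than $r$ states. Contract its complement to a vertex $z$, and delete the loops at $z$. The result is a strongly connected Eulerian multigraph with at most $2kr$ edges.

The stationary distribution of the random walk on its edges is uniform, so the expected return time to an edge is at most $2kr$. Hence, if there is an edge from $a$ to $b$, the expected time to go from $b$ to $a$ is at most $2kr$. Applying this backwards along a path from $z$ shows that the walk leaves $S$ within $2kr^2$ expected steps from any state.

In the original graph, a random walk therefore visits $r$ states within $2kr^3$ expected steps. By Markov's inequality applied to successive blocks, a random word of length $4kr^3\lceil\log_2(2n)\rceil$ fails to do so from a given state with probability at most $1/(2n)$. Some word $h$ of this length thus visits $r$ states from every initial state. Apply Lemma 2 with $W_q=\{h\}$. ∎ (Theorem 13)

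## APPENDIX A

### Proofs of Lemmas 3 and 4

*Proof of Lemma* 3. For $i\ge0$, let $\sim_i$ denote connectivity in $\Gamma(p,q,\Sigma^i)$, and let $\sim_{-1}$ be equality. These relations increase with $i$. Each strict increase raises the rank, so $\sim_{i-1}$ and $\sim_i$ coincide for some $0\le i\le d$. Call this relation $\sim$.

If $a\sim_{i-1}b$, then $a\sigma\sim_ib\sigma$ for every symbol $\sigma$. Thus $\sim$ is preserved by transitions. Since $p\sim q$, we have $pu\sim qu$ for every word $u$. If $\Sigma^d$ does not separate $p$ and $q$, the labels are constant on the classes of $\sim$, and so $p$ and $q$ are equivalent.

At most $d$ classes of $\sim$ have more than one state, and together they contain at most $2d<n$ states. The quotient of the automaton graph by $\sim$ is strongly connected. A word of length at most $d$ therefore leads from the class of $p$ to a singleton class. This word merges $p$ and $q$, as do its extensions of length $d$. ∎ (Lemma 3)

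*Proof of Lemma* 4. We may assume that the list is nonempty. Let $j=\lceil(c+2)\log_2n\rceil$. Let $Z$ count the ordered $j$-tuples of indices whose forests are matched and whose supports are pairwise disjoint. By (2), $\mathbf E[Z]\le\mu^j$. Markov's inequality gives $Z\le(2\mu)^j$ with probability at least $1-n^{-c-2}$. Assume that this holds.

Start with $X=\emptyset$, and let $J$ be the set of indices of matched forests. While $J$ is nonempty and some state belongs to $S_i$ for at least $|J|/(4jr)$ indices $i\in J$, add that state to $X$ and remove these indices from $J$. The process ends after $O(jr\log n)=O(\log^3n)$ rounds. At that point, $J$ consists exactly of the matched indices whose supports miss $X$.

If $J$ is nonempty, each of its supports meets at most $2r\cdot|J|/(4jr)=|J|/(2j)$ of its supports, itself included. In choosing $j$ indices with disjoint supports one after another, we therefore have at least $|J|/2$ choices at every step. Hence $(|J|/2)^j\le Z\le(2\mu)^j$, and $|J|\le4\mu$. ∎ (Lemma 4)
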